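# CONVERSES AND COUNTEREXAMPLES FOR TAIL EXPANSIONS OF COMPOUND SUMS: A THRESHOLD AT WEIBULL INDEX 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compound sum of nonnegative random variables whose number has an exponential moment. Barbe, McCormick and Zhang showed that its tail can be expanded to all orders when the summands have a smooth light subexponential tail. We assume only that the tail of the sum has such an expansion, and determine how many terms of an expansion this forces on the tail of the summands. For absolutely continuous summands the answer is one, two, or all. When the generating function of the number of summands has a critical point in the open unit disc, the answer is one exactly when Krein's integral converges. For Weibull tails this means that the index is less than 1/2. In particular, we construct a distribution whose tail has no two-term expansion, although each of its convolution powers, from the second on, has the same tail to all orders as the corresponding power of the Weibull distribution of index 1/3. For index at least 1/2 there is no such distribution.

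**Keywords:** compound sum, tail expansion, convolution root, moment problem, Tauberian theorem, subexponential distribution.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent nonnegative random variables with common distribution $F$ and partial sums $S_n$. Let $N$ be a nonnegative integer-valued random variable independent of them, and let $G$ be the distribution of $S_N$. A bar denotes a tail, so that $\overline G=1-G$. We always assume that $N$ has a finite exponential moment and is not identically zero.

Barbe, McCormick and Zhang (2006) expand $\overline G$ in the derivatives of $\overline F$ when $F$ is a light subexponential distribution with a smoothly varying hazard rate. The first term of their expansion is the formula of Embrechts, Goldie and Veraverbeke (1979), whose hypothesis is known to be the right one: for Poisson, geometric or constant $N$, the distribution $G$ is subexponential if and only if $F$ is. We ask how far the hypothesis of the higher order theorem can be weakened. It is easy to see that $\overline F$ need only have an expansion in the derivatives of some smooth tail. Is that much necessary?

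Further expansions of $\overline G$ under assumptions on $F$ were obtained by Albrecher, Hipp and Kortschak (2010) and Lin (2012). The closest work in the converse direction is due to Watanabe. He proved that an infinitely divisible distribution on the half-line is second order subexponential if and only if its normalized Lévy measure is, which is a two-term converse in the Poisson case (Watanabe, 2020). He also showed that local subexponentiality need not pass to convolution roots, and connected this with Wiener's condition that a Fourier transform have no zero (Watanabe, 2019). The idea that such a zero can hide an oscillation of the tail comes from that work and from Wiener's Tauberian theory.

For expansions to all orders, Wiener's condition turns out not to be the dividing line. A zero of finite order only postpones the appearance of the oscillation by finitely many terms, and so does no harm. What matters is whether a zero of infinite order can occur, and this depends on the weight of the tail. We obtain converses that allow zeros, and examples showing that each converse is best possible.

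## 2. Main results.

We first fix the scale in which tails are expanded. Let $W$ be a distribution on $[0,\infty)$ with positive tail $w=\overline W$. We assume that its hazard rate $h=-w'/w$ is ultimately defined, positive and infinitely differentiable, and that for some $\alpha\in[0,1)$,

$$
\begin{gathered}
h\text{ is regularly varying of index }\alpha-1,\qquad th(t)\to\infty,\\
h^{(j)}(t)=O\bigl(t^{-j}h(t)\bigr)\quad\text{for every }j.
\end{gathered}\tag{2.1}
$$

By Karamata's theorem, this holds whenever $W$ satisfies the hypotheses of Barbe, McCormick and Zhang (2006, Theorem 2.1) at every order. The lognormal and the subexponential Weibull distributions are examples. Faà di Bruno's formula and (2.1) give

$$
w^{(j)}\sim(-h)^jw. \tag{2.2}
$$

**Definition.** *A tail $\overline K$ has an expansion of order $k$, or with $k+1$ terms, if there are real numbers $c_0>0,c_1,\dots,c_k$ such that*

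$$
\overline K=\sum_{0\le j\le k}c_jw^{(j)}+o(h^kw).
$$

*It has a complete expansion if it has an expansion of every order.*

The coefficients are unique by (2.2). Writing $\mathrm D$ for differentiation, we call the polynomial or formal series $\sum c_j\mathrm D^j$ the symbol of the expansion.

Following Barbe and McCormick (2004), the Laplace character of a measure $\mu$ having all moments is the formal series

$$
\mathsf L_\mu=\sum_{j\ge0}\frac{(-1)^j}{j!}\Bigl(\int x^j\,d\mu(x)\Bigr)\mathrm D^j .
$$

We write $\mathsf L_{\mu,k}$ for its truncation at degree $k$. Let $p_n$ be the probability that $N=n$, and set

$$
P(z)=\sum_{n\ge0}p_nz^n,\qquad \nu=\sum_{n\ge1}np_nF^{*(n-1)} .
$$

In this notation, the formula of Barbe, McCormick and Zhang for $F=W$ reads $\overline G=\mathsf L_{\nu,k}w+o(h^kw)$. It extends routinely as follows.

**Proposition 2.1.** *Assume (2.1). If $\overline F$ has an expansion of order $k$ with symbol $\mathsf C$, then $\overline G$ has one with symbol $\mathsf L_\nu\mathsf C$ modulo $\mathrm D^{k+1}$.*

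The constant term of $\mathsf L_\nu$ is $EN>0$, so this relation can always be inverted formally. The validity of the inverted formula is governed by

$$
I=\int^\infty\frac{h(t)}{\sqrt t}\,dt .
$$

This integral converges together with $\int^\infty-\log w(t)\,t^{-3/2}dt$, which is Krein's integral for the Stieltjes moment problem. For $w(t)=e^{-t^\alpha}$ it diverges exactly when $\alpha\ge1/2$.

**Theorem 2.2.** *Assume (2.1), and suppose that $\overline G$ has a complete expansion with symbol $\mathsf B$. Then $F$ and $\nu$ have all moments. Define $c_j$ by $\mathsf L_\nu^{-1}\mathsf B=\sum c_j\mathrm D^j$.*

*(i) In all cases, $\overline F=c_0w+O(hw)$.*

*(ii) If $I=\infty$, then $\overline F=c_0w+c_1w'+o(hw)$.*

*(iii) Let $F$ be absolutely continuous. Suppose either that $I=\infty$ and $p_1>0$, or that $P'$ has no zero in the open unit disc. Then $\overline F$ has a complete expansion, with symbol $\mathsf L_\nu^{-1}\mathsf B$.*

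When $I$ is finite, a critical point of $P$ in the disc makes (i) best possible. The compound sum of a distribution with an oscillating tail can then have exactly the expansion that belongs to a smooth one.

**Theorem 2.3.** *Assume (2.1) and $I<\infty$, and let $|z|<1$. There are absolutely continuous distributions $F$ and $H$ on $[0,\infty)$, with the same moments, such that $\overline H=w$ ultimately and*

$$
-\infty<\liminf_{t\to\infty}\frac{\overline F-w}{hw}(t)<0<\limsup_{t\to\infty}\frac{\overline F-w}{hw}(t)<\infty, \tag{2.3}
$$

*while, for every $N$ with $P'(z)=0$ and every $k$,*

$$
\overline G=EN\,\mathsf L_{H^{*(N-1)},k}\,w+o(h^kw). \tag{2.4}
$$

*If $z=0$, one may take for $H$ any absolutely continuous distribution on $[0,\infty)$ with $\overline H=w$ ultimately whose density is bounded away from zero on bounded subsets of $(0,\infty)$.*

When $p_1=0$, no rate can be attached to the remainder in (ii).

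**Theorem 2.4.** *Assume (2.1), and let $\rho$ be a positive function tending to $0$ at infinity. There is an absolutely continuous $F$ such that $\overline G$ has a complete expansion for every $N$ with $p_1=0$, but $\overline F=c_0w+c_1w'+O(\rho hw)$ holds for no constants $c_0,c_1$.*

The choice $\rho=h$ gives a tail with no third term. Since $p_1=P'(0)$, the three theorems cover all cases.

**Corollary 2.5.** *Assume (2.1). Among absolutely continuous $F$, the exact number of terms of an expansion of $\overline F$ guaranteed by a complete expansion of $\overline G$ is as follows.*

| Zeros of $P'$ in the open unit disc | $I<\infty$ | $I=\infty$ |
|---|:-:|:-:|
| none | all | all |
| some, but $P'(0)\ne0$ | one | all |
| $P'(0)=0$ | one | two |

**Remark.** Suppose that $P'$ has a zero in the open unit disc. Then the complete expansion of $\overline G$ in Theorem 2.2 cannot be replaced by an expansion of any fixed order, even to obtain (ii). We verify this after the proof of Theorem 2.3.

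## 3. Examples.

*Example 1.* Let $N$ be Poisson or geometric, the two cases worked out by Barbe, McCormick and Zhang. Then $1/P'$ is entire, and substituting $F$ in its power series gives a convolution inverse of $\nu$ with all moments. Lemmas 4.1 and 4.3 below then show, for every $F$ and $k$, that $\overline G$ has an expansion of order $k$ if and only if $\overline F$ has one. The threshold is therefore invisible in these two examples.

*Example 2.* Let $N$ be binomial with parameters $n\ge2$ and $p>0$, let $w(t)=e^{-t^\alpha}$, and let $F$ be absolutely continuous. The only zero of $P'$ is $1-1/p$. For $p\le1/2$, all terms are recovered. For $1/2<p<1$, all terms are recovered if $\alpha\ge1/2$, and only one is guaranteed if $\alpha<1/2$. For $p=1$ the corresponding numbers are two and one. On a finer scale, the tail $\exp(-\sqrt t/(\log t)^\gamma)$ has $I=\infty$ exactly when $\gamma\le1$.

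*Example 3.* Let $H$ be the Weibull distribution with tail $e^{-t^{1/3}}$, and take $z=0$ in Theorem 2.3. In its proof one may use the Stieltjes-type function

$$
a(x)=x^{-2/3}e^{-x^{1/3}}\sin\bigl(\sqrt3\,x^{1/3}-\pi/3\bigr).
$$

Its $j$-th moment is the imaginary part of $3(3j)!\,e^{-i\pi/3}(1-i\sqrt3)^{-3j-1}$, which is zero. We obtain positive constants $c,\xi$ and a distribution $F$ with moments $(3j)!$ such that

$$
\overline F(t)=e^{-t^{1/3}}\Bigl(1-c\,t^{-2/3}\sin\bigl(\sqrt3\,t^{1/3}-\pi/3\bigr)\sin\xi t+o(t^{-2/3})\Bigr).
$$

Nevertheless $\overline{F^{*n}}(t)/\overline{H^{*n}}(t)=1+O(t^{-p})$ for every $n\ge2$ and every $p$. In particular, $F*F$ has the seven-term expansion of the Weibull case,

$$
\begin{aligned}
e^{t^{1/3}}\,\overline{F*F}(t)={}&2+4t^{-2/3}+80t^{-4/3}+160t^{-5/3}+4480t^{-2}\\
&+26880t^{-7/3}+537600t^{-8/3}+o(t^{-8/3}),
\end{aligned}
$$

and no later term reveals the oscillation.

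## 4. Proofs.

We begin with some consequences of (2.1). The letter $C$ denotes constants that may change from line to line.

Put $Q=-\log w$. Then $Q(t)/\log t\to\infty$, so $w$ decreases faster than any power. Karamata's theorem gives $th(t)/Q(t)\to\alpha$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.11). Fix $\epsilon\in(0,1-\alpha)$. Since $t^\epsilon h(t)\to0$, we have for every fixed $c$

$$
h(t-x)\sim h(t),\qquad w(t-x)\sim w(t),\qquad\text{uniformly in }|x|\le ct^\epsilon. \tag{4.1}
$$

Fix also $\beta\in(\alpha,1)$. The function $Q(t)/t^\beta$ is ultimately decreasing. Hence, for large $x\le t/2$,

$$
Q(t)-Q(t-x)\le\beta x\,\frac{Q(t-x)}{t-x}\le\beta Q(x).
$$

Together with (4.1) for bounded $x$, this gives

$$
w(x)w(t-x)\le Cw(x)^{1-\beta}w(t),\qquad0\le x\le t/2. \tag{4.2}
$$

Call a function *negligible* if it is $O(t^{-p}w(t))$ for every $p$. Since $1/t\le h(t)\le t^{-\epsilon}$ ultimately, this is the same as being $O(h^kw)$ for every $k$. We write $u\equiv v$ when $u-v$ is negligible.

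Let $\mathcal A$ be the convolution algebra of complex measures on $\mathbb R$ with all absolute moments finite. Its unit is the point mass $\delta$ at $0$, and we identify integrable functions with measures. For $\mu\in\mathcal A$, the transform $\hat\mu(\xi)=\int e^{-i\xi x}d\mu(x)$ is smooth. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

For $\mu\in\mathcal A$ and a Borel function $u=O(w)$, define for large $t$

$$
\mathsf T_\mu u(t)=\int_{|x|\le t^\epsilon}u(t-x)\,d\mu(x).
$$

This is the truncated convolution of Barbe, McCormick and Zhang, with a shorter window. The first lemma shows that, with this window, the operators compose correctly even on functions with no smoothness.

**Lemma 4.1.** *Let $\mu,\lambda\in\mathcal A$ and $u=O(w)$.*

*(a) The operator $\mathsf T_\mu$ preserves each of the estimates $O(h^kw)$ and $o(h^kw)$.*

*(b) $\mathsf T_\mu\mathsf T_\lambda u\equiv\mathsf T_{\mu*\lambda}u$.*

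*(c) $\mathsf T_\mu w^{(j)}=\mathsf L_{\mu,k}w^{(j)}+O(h^{j+k+1}w)$ for all $j,k\ge0$.*

**Proof.** Part (a) follows from (4.1).

Each side of (b) is an integral of $u(t-x-y)$ against $\mu\otimes\lambda$. Both domains contain the square $|x|,|y|\le t^\epsilon/2$ and lie in the strip $|x+y|\le3t^\epsilon$. On the strip the integrand is $O(w(t))$. The complement of the square has variation $O(t^{-p})$ for every $p$.

For (c), expand $w^{(j)}(t-x)$ by Taylor's formula. By (2.2) and (4.1), the remainder is $O(|x|^{k+1}(h^{j+k+1}w)(t))$. The truncated moments of $\mu$ differ from the full ones by $O(t^{-p})$ for every $p$. ∎

Let $\mathcal B\subset\mathcal A$ consist of the measures on $[0,\infty)$ with $|\mu|(t,\infty)=O(w(t))$, and write $\overline\mu(t)=\mu(t,\infty)$. Up to negligible terms, taking the tail is a derivation on $\mathcal B$.

**Lemma 4.2.** *There is a negligible function $R$ with the following property. If $\mu,\lambda\in\mathcal B$ satisfy $|\mu|(s,\infty)\le M_1w(s)$ and $|\lambda|(s,\infty)\le M_2w(s)$ for all $s\ge0$, then for $t\geq1$,*

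$$
|\mu|\otimes|\lambda|\,\{x>t^\epsilon,\ y>t^\epsilon,\ x+y>t\}\le M_1M_2R(t).
$$

*Consequently,*

$$
\overline{\mu*\lambda}\equiv\mathsf T_\mu\overline\lambda+\mathsf T_\lambda\overline\mu. \tag{4.3}
$$

**Proof.** Either both variables exceed $t/2$, or the smaller one lies in $(j,j+1]$ for an integer $j$ with $t^\epsilon-1<j\le t/2$. We may therefore take

$$
R(t)=w(t/2)^2+2\sum_{t^\epsilon-1<j\le t/2}w(j)w(t-j-1).
$$

By (4.1) and (4.2), this is $O\bigl(t\,w(t^\epsilon-1)^{1-\beta}w(t)\bigr)$, which is negligible. For $t>2t^\epsilon$, the rest of $\{x+y>t\}$ is the disjoint union of the part where $x\le t^\epsilon$ and the part where $y\le t^\epsilon$. This gives (4.3). ∎

The same estimate turns the relation between $\overline F$ and $\overline G$ into a convolution equation.

**Lemma 4.3.** *If either $\overline F$ or $\overline G$ is $O(w)$, then $F,\nu\in\mathcal B$ and $\overline G\equiv\mathsf T_\nu\overline F$.*

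**Proof.** Since $\overline G\ge(1-p_0)\overline F$, in both cases $\overline F\le\min(1,Cw)$. The right side is a subexponential tail, by (4.3) and Lemma 4.1. Kesten's bound (Athreya and Ney, 1972, §IV.4) and stochastic domination show that for every $\eta>0$ there is an $M$ such that

$$
\overline{F^{*n}}\le M(1+\eta)^nw\quad\text{on }[0,\infty),\quad\text{for all }n.
$$

Choose $\eta$ with $EN(1+\eta)^N<\infty$. It follows that $\nu\in\mathcal B$.

Put $r=t^\epsilon$ and let $t>3r$. The events $\{S_n>t,\ S_n-X_i\le r\}$, $1\le i\le n$, are disjoint. Their total probability is $n\mathsf T_{F^{*(n-1)}}\overline F(t)$.

On the rest of $\{S_n>t\}$, the summands can be split into two groups whose sums both exceed $r$. If some $X_i$ exceeds $r$, take $X_i$ as one group. Otherwise cut the sum at the first $i$ with $S_i>r$, noting that then $S_i\le2r$. At most $2n$ deterministic splittings are involved. By Lemma 4.2,

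$$
0\le\overline{F^{*n}}(t)-n\mathsf T_{F^{*(n-1)}}\overline F(t)\le2nM^2(1+\eta)^nR(t).
$$

Multiply by $p_n$ and sum over $n$. ∎

Proposition 2.1 follows from Lemmas 4.1 and 4.3. For the converse we must divide by $\hat\nu=P'(\hat F)$. The divergence of $I$ is used only in the next lemma.

**Lemma 4.4.** *If $I=\infty$ and $\nu\in\mathcal B$, then every real zero of $\hat\nu$ has finite order.*

**Proof.** Divergence of $I$ forces $\alpha\ge1/2$, so $Q(t)/t^{1/3}$ is ultimately increasing. For large $n$ define $x_n$ by $Q(x_n)=n$. Then $Q(x_ny)\ge ny^{1/3}$ for $y\ge1$, and the $n$-th moment of $\nu$ satisfies

$$
m_n\le x_n^n\Bigl(EN+Cn\int_1^\infty y^{n-1}e^{-ny^{1/3}}dy\Bigr)\le x_n^n\Bigl(EN+C\frac{(3n)!}{n^{3n}}\Bigr)\le(Cx_n)^n .
$$

Moreover $x_n^{-1/2}\ge\int_{x_n}^{x_{n+1}}t^{-1/2}h(t)\,dt$. Hence $\sum m_n^{-1/(2n)}=\infty$. By Carleman's criterion (Shohat and Tamarkin, 1943, Chapter I), this implies that $\nu$ is the only positive measure on $[0,\infty)$ with these moments.

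If $\hat\nu$ were flat at $\xi$, the positive measures $(1+\cos\xi x)\,d\nu(x)$ and $(1+\sin\xi x)\,d\nu(x)$ would have the moments of $\nu$. Both $\cos\xi x$ and $\sin\xi x$ would then vanish $\nu$-almost everywhere, which is impossible. ∎

The next lemma shows that each zero, counted with multiplicity, costs at most one power of $h$.

**Lemma 4.5.** *Let $\nu\in\mathcal B$ and $\phi\in\mathcal A$. Assume one of the following.*

*(a) The function $\hat\phi$ has compact support, and the zeros of $\hat\nu$ in that support have finite order.*

*(b) We have $\phi=\delta$ and $p_1>0$, the distribution $F$ is absolutely continuous, and all real zeros of $\hat\nu$ have finite order.*

*Then there is an integer $q$ such that, for all $k\ge q$ and $u=O(w)$,*

$$
\mathsf T_\nu u=O(h^kw)\quad\text{implies}\quad\mathsf T_\phi u=O(h^{k-q}w).
$$

**Proof.** Zeros of finite order are isolated, and in case (b) the function $\hat\nu$ tends to $p_1$ at infinity. So in both cases the zeros concerned form a finite list $\xi_1,\dots,\xi_q$, repeated according to multiplicity. Let $\delta_{-1}$ be the point mass at $-1$, and put

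$$
\Delta_\xi=\delta-e^{-i\xi}\delta_{-1},\qquad\Delta=\Delta_{\xi_1}*\dots*\Delta_{\xi_q}.
$$

The transform of $\Delta_\xi$ vanishes at $\xi$. We claim that

$$
\Delta*\phi=\lambda*\nu\quad\text{for some }\lambda\in\mathcal A. \tag{4.4}
$$

In case (a), $\hat\Delta\hat\phi/\hat\nu$ extends to a smooth function with compact support. It is thus the transform of a Schwartz function $\lambda$.

In case (b), write $\nu=p_1\delta+g$ with $g$ integrable. Choose a Schwartz function $\psi$ with compactly supported transform and $\|g-\psi\|_1<p_1$. Then $\nu_1=\nu-\psi$ is invertible in $\mathcal A$. Indeed, its Neumann series converges with all moments, because

$$
\int|x|^p|f^{*n}|\le n^p\|f\|_1^{n-1}\int|x|^p|f|,\qquad p\ge1.
$$

The function $\hat\Delta/\hat\nu-\hat\Delta/\hat\nu_1$ extends to a smooth function with compact support, and (4.4) follows.

By (4.4) and Lemma 4.1, $\mathsf T_\Delta\mathsf T_\phi u=O(h^kw)$. It remains to remove the factors of $\Delta$ one at a time. We have $\mathsf T_{\Delta_\xi}v(t)=v(t)-e^{-i\xi}v(t+1)$. Suppose that this is $O(h^jw)$ with $j\ge1$, and that $v=O(w)$. Telescoping, and then using (4.1) and (2.2), we get

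$$
|v(t)|\le C\sum_{n\ge0}(h^jw)(t+n)\le C\int_t^\infty|w^{(j)}|=O\bigl((h^{j-1}w)(t)\bigr).
$$

Apply this $q$ times. ∎

In case (a) we control only a smoothed version of $u$. We shall remove the smoothing with one-sided kernels, in the manner of Beurling and Selberg (see Vaaler, 1985).

**Lemma 4.6.** *There are real Schwartz functions $\phi_+,\phi_-$, with transforms supported in $[-1,1]$, such that every bounded nondecreasing function $U$ satisfies*

$$
\int U\phi_+\le U(0)\le\int U\phi_- .
$$

**Proof.** Take a Schwartz probability density $\psi$, positive on $[0,1]$, with transform supported in $[-1,1]$. The normalized square of the inverse transform of an even nonnegative bump on $[-1/2,1/2]$ will do. Let $\Psi$ be its distribution function, and set

$$
d_n=\sup_{[n,n+1]}|\Psi-1_{[0,\infty)}|,\qquad g=\frac1{\min_{[0,1]}\psi}\sum_{n\in\mathbb Z}d_n\psi(\cdot-n).
$$

The $d_n$ decrease faster than any power of $|n|$. Hence $g$ is a Schwartz function with transform supported in $[-1,1]$.

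Put $\phi_\pm=\psi\pm g'$. These functions have integral $1$, and their primitives satisfy

$$
\Psi-g\le1_{(0,\infty)}\le1_{[0,\infty)}\le\Psi+g .
$$

This proves the assertion for constants and for indicators of right half-lines. The general case follows by integrating over the level sets of $U$. ∎

**Proof of Theorem 2.2.** Lemma 4.3 gives the existence of the moments. Put

$$
u_k=\overline F-\sum_{j\le k}c_jw^{(j)}.
$$

Then $u_k=O(w)$. By Lemmas 4.1 and 4.3 and the definition of the $c_j$, we have $\mathsf T_\nu u_k=O(h^{k+1}w)$ for every $k$.

Let $\phi$ be as in Lemma 4.5, and apply that lemma to $u_{k+q}$. Since $u_k-u_{k+q}=O(h^{k+1}w)$, we obtain

$$
\mathsf T_\phi u_k=O(h^{k+1}w)\quad\text{for every }k. \tag{4.5}
$$

Under the hypotheses of (iii) we may take $\phi=\delta$, which proves (iii). Indeed, under the first hypothesis Lemma 4.4 applies. Under the second, $p_1=P'(0)>0$, and $\hat\nu$ has no real zero, because $\hat\nu(0)=EN$ and $|\hat F(\xi)|<1$ for $\xi\ne0$.

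For (i) and (ii), let $b>0$ be such that the zeros of $\hat\nu$ in $[-b,b]$ have finite order. For large $t$, consider

$$
U(x)=u_1(t-x)+2c_0(hw)(t)\,x,\qquad|x|\le t^\epsilon .
$$

The function $\overline F(t-x)$ is nondecreasing in $x$. The derivative in $x$ of $-c_0w(t-x)-c_1w'(t-x)$ is uniformly equivalent to $-c_0(hw)(t)$. So $U$ is nondecreasing. Extend it to $\mathbb R$ by its values at the two endpoints; it is then uniformly $O(w(t))$.

For $\phi(x)=b\phi_\pm(bx)$ we have

$$
\int U\phi\equiv\mathsf T_\phi u_1(t)+\frac{2c_0}b(hw)(t)\int x\phi_\pm(x)\,dx .
$$

By Lemma 4.6, these two integrals enclose $U(0)=u_1(t)$. Hence (4.5) gives

$$
\limsup_{t\to\infty}\frac{|u_1|}{hw}(t)\le\frac{Cc_0}b,
$$

with $C$ an absolute constant. Since $\hat\nu(0)\ne0$, some $b>0$ is always allowed, which proves (i). If $I=\infty$, Lemma 4.4 allows every $b$, which proves (ii). ∎

We turn to the counterexamples. Fix a smooth positive function $\omega$ on $[0,\infty)$ that is ultimately equal to $hw$. The next lemma uses the outer function from the classical proof of Krein's criterion (see Akhiezer, 1965). We need in addition its exact size and bounds on its derivatives.

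**Lemma 4.7.** *If $I<\infty$, there are real continuous functions $a$ and $\kappa$, vanishing on $(-\infty,0]$, with the following properties.*

*(a) The function $a$ is ultimately smooth, $a^{(j)}(t)=O(t^{-j/2}\omega(t))$ for every $j\ge0$, and $\limsup|a|/\omega>0$. Moreover $\hat a$ is flat at $0$.*

*(b) The function $\kappa$ is negligible, and $\hat\kappa-1$ is flat at $0$.*

**Proof.** Consider the smooth even function $\ell(y)=-\log\omega(y^2)$. By (2.1), as $y\to\infty$,

$$
\ell'(y)\sim2yh(y^2),\qquad\ell''(y)=O(h(y^2)),\qquad\ell(y)/\log y\to\infty .
$$

Regular variation and $I<\infty$ give $\sqrt t\,h(t)\to0$. Thus $\ell$ is ultimately increasing, $\ell'$ is bounded, and $\ell''(y)=O(1/y)$. Also $\int^\infty\ell'(y)\,dy/y<\infty$, whence $\int^\infty\ell(y)\,dy/y^2<\infty$.

Let $V$ be the Poisson integral of $\ell$ in the upper half-plane. For $0<y\le2$,

$$
|V(x+iy)-\ell(x)|\le\frac2\pi\int_0^\infty|\ell(x+s)+\ell(x-s)-2\ell(x)|\,\frac{ds}{s^2}\le C. \tag{4.6}
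$$

To see the last bound, split the integral at $s=\max(1,|x|/2)$. Below that point use the estimate on $\ell''$. Above it, the second difference is at most $C+4|\ell(3s)|$ in absolute value.

Let $\Theta_0$ be holomorphic in the upper half-plane, with modulus $e^{-V}$. Since $V$ is even in $x$, we can take $\Theta_0$ positive on the imaginary axis. For every $p$ we have $\ell(s)\ge p\log|s+i|-C_p$, and $\log|\zeta+i|$ is the Poisson integral of its boundary values. Hence $\Theta_0(\zeta)=O(|\zeta+i|^{-p})$ throughout the half-plane, for every $p$.

Set $\Theta(\zeta)=\Theta_0(\zeta+i)e^{ic\zeta}$, with $c>0$. By (4.6), the boundedness of $\ell'$ and Cauchy's estimates, we have for real $y$

$$
|\Theta(y)|\asymp\omega(y^2),\qquad\Theta^{(j)}(y)=O(\omega(y^2)).
$$

The same estimates show that $\Theta_0'/\Theta_0$ is bounded on $\mathbb R+i$. We may thus choose $c$ so large that a continuous argument of $\Theta(y)$ tends to infinity with $y$.

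Define $a(x)=\operatorname{Im}\Theta(\sqrt{x-1})$ for $x\ge1$, and $a(x)=0$ otherwise. It is continuous since $\Theta(0)$ is real, and it satisfies the estimates in (a). For real $y$, the values $\Theta(y)$ and $\Theta(-y)$ are conjugate. So, for every polynomial $f$, the residue theorem gives

$$
\int_1^\infty f(x)\frac{a(x)}x\,dx=\frac1{2i}\int_{\mathbb R}f(1+y^2)\Theta(y)\frac{2y\,dy}{1+y^2}=\pi\Theta(i)f(0). \tag{4.7}
$$

In particular, all moments of $a$ vanish.

Finally, put $\Theta_1(\zeta)=\Theta(\zeta)\exp(-\log^2(2-i\zeta))$. The new factor is bounded in the upper half-plane, is positive on the imaginary axis there, and decreases faster than any power. Hence (4.7) also holds for $\Theta_1$. The function

$$
\kappa(x)=\frac{\operatorname{Im}\Theta_1(\sqrt{x-1})}{\pi\Theta_1(i)\,x}\,1_{[1,\infty)}(x)
$$

therefore satisfies (b). ∎

We shall use $\kappa$ to prescribe the whole Taylor series of $\hat F$ at a high frequency. The difficulty is to keep the density nonnegative.

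Let $\mathcal X$ be the Banach space of continuous complex functions on $\mathbb R$ that vanish on $(-\infty,0]$ and for which $\|u\|=\sup_{[0,\infty)}|u|/\omega$ is finite. It is contained in $\mathcal B$. Regular variation of $h$ and (4.2) give $\omega*\omega\le C\omega$. Consequently,

$$
\|u*v\|\le C\|u\|\,\|v\|,\qquad\|u*\mu\|\le C_A\|u\|\,|\mu|(\mathbb R), \tag{4.8}
$$

where the second inequality holds, by (4.1), for measures $\mu$ carried by $[0,A]$. We write $u_\xi(x)=e^{i\xi x}u(x)$, so that $\widehat{u_\xi}(\eta)=\hat u(\eta-\xi)$. The last lemma is a weighted Riemann–Lebesgue lemma.

**Lemma 4.8.** *Let $u\in\mathcal X$ be $o(\omega)$. Let $v$ be either another such function, or an integrable function on $[0,\infty)$ ultimately equal to a constant multiple of $\omega$. Then $\|u_\xi*v\|\to0$ as $\xi\to\infty$. Moreover $\|u(\cdot-s)-u\|\to0$ as $s\downarrow0$.*

**Proof.** The elements of $\mathcal X$ that are $o(\omega)$ are norm limits of functions in $C_c^\infty(0,\infty)$. A function $v$ of the second kind is the sum of a smooth cut-off of a multiple of $\omega$ and an integrable function on some $[0,A]$. The latter can be approximated in $L^1$ by functions in $C_c^\infty(0,A)$.

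By (4.8), we may therefore assume that $u\in C_c^\infty(0,\infty)$, and that $v$ is smooth with $v,v'\in\mathcal X$. The assertion on translations is then clear. The other follows from (4.8) and the identity

$$
i\xi\,u_\xi*v=u_\xi*v'-(u')_\xi*v. \qquad ∎
$$

**Proof of Theorem 2.3.** We first choose $H$. Take $\tau\in(0,1-|z|)$ and a probability density $g$ on $[0,2\pi]$ with $(1-\tau)\hat g(1)=z$; a Poisson kernel will do. Take a probability density $f_0$ on $[0,\infty)$ with $\inf f_0/\omega>0$ and $\tau f_0=\omega$ ultimately. Let $H$ have density

$$
H'(x)=(1-\tau)\,\xi g(\xi x)+\tau f_0(x),
$$

where $\xi$ will be large. If $z=0$, we may instead take $\tau=1$ and let $f_0$ be the prescribed density. In both cases,

$$
\begin{aligned}
\kappa_\xi*(H-z\delta)(t)={}&\tau\,\kappa_\xi*f_0(t)\\
&+(1-\tau)e^{i\xi t}\int_0^{2\pi}\bigl(\kappa(t-y/\xi)-\kappa(t)\bigr)e^{-iy}g(y)\,dy .
\end{aligned}
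$$

By Lemma 4.8, this tends to $0$ in $\mathcal X$ as $\xi\to\infty$. So do $\kappa_\xi*\kappa$ and $\kappa_\xi*\kappa_{-\xi}=(\kappa_{2\xi}*\kappa)_{-\xi}$.

For large $\xi$ we can therefore define an element of $\mathcal X$ by

$$
\sigma=\kappa_\xi*(\delta-\kappa)*(\delta-\kappa_{-\xi})*(\delta-\kappa_\xi*\kappa)^{-1}*(\delta-\kappa_\xi*\kappa_{-\xi})^{-1},
$$

the inverses being Neumann series. The last four factors act on $\mathcal X$ with norms bounded uniformly for large $\xi$. Hence

$$
\|\sigma*(H-z\delta)\|\to0\quad\text{as }\xi\to\infty. \tag{4.9}
$$

The second and third factors make $\hat\sigma$ flat at $0$ and at $-\xi$. At $\xi$, the Taylor series of $\widehat{\kappa_\xi}$ is $1$ and the remaining factors cancel. So $\hat\sigma-1$ is flat at $\xi$.

We also need the tail of $\sigma$. By (4.3), the measures in $\mathcal B$ with negligible tail form an algebra, which contains $\delta$, $\kappa$ and $\kappa_{\pm\xi}$. Suppose that $\mu$ is in this algebra and has an inverse $\lambda\in\mathcal B$. Then (4.3) gives $\mathsf T_\mu\overline\lambda\equiv0$, and so $\overline\lambda\equiv\mathsf T_\lambda\mathsf T_\mu\overline\lambda\equiv0$. We conclude that $\overline\sigma\equiv0$.

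Now define

$$
f=H'-2\operatorname{Re}\bigl(\sigma*(H-z\delta)\bigr)+s\operatorname{Re}(\sigma*a_\xi).
$$

By (4.8), $\sigma*a_\xi\in\mathcal X$. Here integrability of $a$ near the origin would suffice, as in Example 3. We have $H'\ge\tau f_0$, and $\inf\tau f_0/\omega$ is positive and independent of $\xi$. By (4.9), we can fix $\xi$ large, and then $s>0$ small, so that $f\ge0$.

The transform of $\sigma*a_\xi$ is flat at $0$ and $-\xi$ because $\hat\sigma$ is. It is flat at $\xi$ because $\hat a$ is flat at $0$. The properties of $\hat\sigma$ now give

$$
\hat f-\hat H\ \text{ is flat at }0,\qquad\hat f-z\ \text{ is flat at }\xi. \tag{4.10}
$$

Thus $f$ is the density of a probability distribution $F$ with the moments of $H$.

It remains to compute the tails. Let $A(t)=\int_t^\infty e^{i\xi x}a(x)\,dx$. Integration by parts gives, for every $k$,

$$
A(t)=e^{i\xi t}\sum_{0\le j<k}(i/\xi)^{j+1}a^{(j)}(t)+O\bigl(t^{-k/2}w(t)\bigr). \tag{4.11}
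$$

If $\mu\in\mathcal A$ and $\hat\mu$ is flat at $\xi$, all moments of $e^{-i\xi x}d\mu(x)$ vanish. Expand $a^{(j)}(t-x)$ by Taylor's formula to arbitrarily high order, as in Lemma 4.1(c), and use the bounds of Lemma 4.7(a). With (4.11), this shows that

$$
\mathsf T_\mu A\equiv0\quad\text{whenever }\hat\mu\text{ is flat at }\xi. \tag{4.12}
$$

Taking $\mu=\sigma-\delta$ gives $\mathsf T_\sigma A\equiv A$. Since all moments of $\sigma$ vanish, Lemma 4.1(c) gives $\mathsf T_\sigma w\equiv0$. By (4.3) and $\overline\sigma\equiv0$, we obtain

$$
\overline F\equiv w+s\operatorname{Re}A .
$$

In particular, (4.11) with $k=2$ gives

$$
\overline F(t)=w(t)-\frac s\xi\,a(t)\sin\xi t+o\bigl((hw)(t)\bigr).
$$

Since $0<\limsup|a|/\omega<\infty$ and $a'=o(\omega)$, this proves (2.3).

Finally, suppose that $P'(z)=0$. By (4.10), $\hat\nu=P'(\hat f)$ is flat at $\xi$. Lemma 4.3 and (4.12) give

$$
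\overline G\equiv\mathsf T_\nu w+s\operatorname{Re}\mathsf T_\nu A\equiv\mathsf T_\nu w .
$$

As $F$ and $H$ have the same moments, Lemma 4.1(c) yields (2.4). ∎

We can now justify the Remark in Section 2. Fix $m\ge1$, and make no assumption on $I$. Take a real $\kappa\in C_c^\infty(0,1)$ with the moments of $\delta$ up to order $m$. Take $a$ smooth and ultimately equal to $\omega$, modified on a compact set so that its moments up to order $m$ vanish. Then $a^{(j)}=O(h^j\omega)$.

Repeat the preceding proof, replacing flatness by the vanishing of the derivatives of orders $0,\dots,m$. The remainder in (4.11) becomes $O(h^kw)$. The function $\mathsf T_\sigma w$ and the left side of (4.12) become $O(h^{m+1}w)$. Thus (2.3) still holds, and (2.4) holds for $k\le m$.

The last construction uses zeros of finite but increasing order, at frequencies tending to infinity. They are supplied by a classical infinite convolution of uniform distributions (Jessen and Wintner, 1935).

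**Proof of Theorem 2.4.** Let $Y=\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[0,2\pi]$. For $n\ge0$, put $\xi_n=2^{n^2}$ and let $\psi_n$ be the law of $Y/\xi_n$. These laws are absolutely continuous and carried by $[0,2\pi]$, and

$$
\hat\psi_0(\eta)=e^{-i\pi\eta}\prod_{j\ge1}\frac{\sin(\pi2^{-j}\eta)}{\pi2^{-j}\eta}.
$$

Hence $\hat\psi_0(1)$ is real and nonzero. For $l<n$, the function $\hat\psi_l$ has a zero of order $n^2-l^2\ge n$ at $\xi_n$.

Let $F_0=\psi_0*W$. Its tail is ultimately $\mathsf T_{\psi_0}w$, which has a complete expansion, and its density is equivalent to $hw$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For points $t_1<t_2<\cdots$ to be chosen, put $r_n=t_n^\epsilon$ and

$$
g_n(x)=\chi\Bigl(\frac{x-t_n}{r_n}\Bigr)\cos\bigl(\xi_n(x-t_n)\bigr),\qquad v_n=\frac{(hw)(t_n)}{4\xi_n}\,\psi_n*g_n .
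$$

We take the $t_n$ so large that $r_n\ge4\pi+\sup|\chi'|$ and the intervals $J_n=[t_n-5r_n,t_n+5r_n]$ are disjoint subsets of $(0,\infty)$. Then $v_n$ is supported within distance $2r_n$ of $t_n$, and $|v_n'|\le(hw)(t_n)/2$. By (4.1), for large $t_n$ this is less than the density of $F_0$ on $J_n$. Therefore

$$
\overline F_n=\overline F_0+v_1+\dots+v_n,\qquad\overline F=\overline F_0+v,\quad\text{with }v=\sum_{n\geq1} v_n,
$$

are tails of absolutely continuous distributions.

Suppose that $t_1,\dots,t_{n-1}$ have been chosen. The measure $F_{n-1}$ is a finite sum of convolutions in $\mathcal A$, each having a factor $\psi_l$ with $l<n$. So

$$
\int x^je^{-i\xi_nx}\,dF_{n-1}(x)=0,\qquad0\le j<n .
$$

Taylor's formula for $\chi$ then gives $\sup|F_{n-1}*g_n|\le C_nr_n^{-n}$, where $C_n$ does not depend on $t_n$.

For large $t_n$, the function $\mathsf T_Fv_n$ vanishes outside $J_n$. For $t\in J_n$, the measures $F$ and $F_{n-1}$ agree on $[0,t^\epsilon]$, whatever the later choices. Hence, on $J_n$,

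$$
|\mathsf T_Fv_n(t)|\le|F_{n-1}*v_n(t)|+\overline F_{n-1}(t^\epsilon)\sup|v_n|\le C_n'\,t_n^{-\epsilon n}w(t_n),
$$

with $C_n'$ independent of $t_n$. Choose $t_n$ so large that the right side is at most $t^{-\epsilon(n-1)}w(t)$ on $J_n$, and that

$$
\rho(t_n)+h(t_n)\le\frac1{n\xi_n}. \tag{4.13}
$$

With these choices, $\mathsf T_Fv$ is negligible.

If $p_1=0$, then $\nu=\lambda*F$ with $\lambda=\sum_{n\ge2}np_nF^{*(n-2)}\in\mathcal A$. Thus $\mathsf T_\nu v\equiv0$ by Lemma 4.1. By Lemma 4.3, $\overline G\equiv\mathsf T_\nu\overline F_0$, which has a complete expansion.

On the other hand, $v=o(hw)$. So the only possible values of $c_0,c_1$ are the first two coefficients of $\overline F_0$, and for these

$$
\overline F-c_0w-c_1w'=v+O(h^2w).
$$

Since $v(t_n)=\hat\psi_0(1)(hw)(t_n)/(4\xi_n)$, inequality (4.13) shows that this is not $O(\rho hw)$. ∎
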